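# Database Matching Under Noisy Column Repetitions and Secret Recoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** The publisher of an anonymized database can add noise to it, and can also keep secret how it was processed. Bakirtas and Erkip showed that the matching capacity is $I=I(X;Y^S,S)$ when the only secret is a pattern of column deletions and replications, the distributions are known, and some matched rows (seeds) are given. In this paper, each row may also be recoded by an arbitrary information-preserving map that depends on a secret key of $k$ bits per database entry. The worst-case matching capacity at error probability $\epsilon$ is shown to be exactly $(I-k/\epsilon)^+$. Equivalently, with $n$ columns and growth rate $R<I$, protecting one user costs $n(I-R)$ key bits. Achievability needs neither seeds nor knowledge of the distributions, and holds for all stationary ergodic rows. The converse holds even with known distributions and any sublinear number of seeds. In particular, the capacity $I$ survives every such recoding whose key length is sublinear in the size of the database, and this condition cannot be weakened.

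## I. Introduction

Removing names from a database often fails to protect its users, because the records can be linked to correlated public data [1], [2]. Adding noise is one response. Another is to hide the processing itself, for example which attributes were dropped, how they were ordered, or how the records were encoded. It is natural to ask how much secrecy of this kind is needed before it has any effect.

When the joint law of a pair of matching rows is known, the limits of matching are well understood. Cullina *et al.* [3] and Dai *et al.* [4] studied exact recovery for discrete and Gaussian features, respectively. Shirani *et al.* [5] showed that almost all rows can be matched at growth rates below the mutual information rate, and not above it.

In [6], Bakirtas and Erkip introduced a hidden pattern of column deletions and replications, followed by noise. For i.i.d. databases with $m$ rows and $n$ columns, they proved that the matching capacity is $I(X;Y^S,S)$, given order $n$ seeds. In [7], they treated a family of Markov databases, reduced the seed size to order $\log n$, and dispensed with seeds in the noiseless case. In [8], they allowed unknown distributions for i.i.d. databases, using $\omega(\log n)$ seeds. In these results the hidden pattern has only $O(\log m)$ bits, and it is recovered before the rows are matched.

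The closest work on larger unknown structures is that of Wang and Hu [9]. They show that the threshold for almost-exact recovery is unchanged when the law is only known to belong to a family of centered *Gaussian* laws of log-cardinality $o(m\log m)$ [9, Cor. 2]. They also find the threshold for an unknown rotation in the critical dimension. In unsupervised translation, Goldwasser *et al.* [10] bound the error in terms of the log-cardinality of a family of translators, with a lower bound that matches up to a constant factor in one model. These works do not give the exact loss that an arbitrary secret of a given length can cause.

In this paper, we determine that loss. We add a secret recoding of the rows to the model of [6], and characterize the trade-off between growth rate, key length and error probability. It is a counterpart, for anonymity, of Shannon's relation between key length and secrecy [11]. At zero key rate it contains the theorem of [6] under weaker hypotheses. At positive key rate, the key can no longer be learned in general. We therefore bound the Bayes error directly, by comparing samples from the posterior along a random ordering of the users.

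Section II formulates the problem. Section III states and proves the main result, and Section IV concludes.

*Notation:* We write $[n]=\{1,\dots,n\}$, $x^+=\max(x,0)$, and $\mathbb 1[E]$ for the indicator of $E$. Logarithms are in base 2, and $D(\cdot\|\cdot)$ is the relative entropy. The symbols $X_i$, $Y_l$, $Z_i$ denote whole rows. In the single-letter expression $I(X;Y^S,S)$ of [6], $X$ is one entry and $Y^S$ is the list of its $S$ noisy copies.

## II. Problem Formulation

We follow the model of [6], with memory allowed along each row and with one additional processing step.

**Definition 1 (Unlabeled Database).** The database $\mathbf D^{(1)}$ has $m=m_n$ rows $X_1,\dots,X_m$, drawn independently from $P$. Here $P$ is the law of the first $n$ symbols of a stationary ergodic process with finite alphabet $\mathfrak X$ and entropy rate $H$. The *growth rate* is $R=\lim \frac1n\log m$, which we assume to be positive and finite.

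**Definition 2 (Noisy Column Repetitions).** The pattern $S^n$ has i.i.d. entries with law $p_S$ on $\{0,\dots,s_{\max}\}$. The channel $W_S$ writes the $j$th symbol of its input $S_j$ times, and passes each written symbol independently through a channel $p_{Y|X}$ on $\mathfrak X$. Its output lies in the set $\mathcal Y$ of strings of length at most $s_{\max}n$.

**Definition 3 (Keyed Recoding).** A *keyed recoding* is a public family of maps $\varphi_\theta:\mathfrak X^n\to\mathfrak X^n$, indexed by $\theta\in\{0,1\}^{\kappa_n}$. The key $\theta$ is uniform and secret. The *key rate* is $\limsup \kappa_n/(mn)$.

**Definition 4 (Labeled Database and Seeds).** Let $\sigma$ be a uniform permutation of $[m]$, with $\mathbf D^{(1)}$, $S^n$, $\theta$ and $\sigma$ independent. User $i$ produces $Z_i\sim W_S(\cdot|\varphi_\theta(X_i))$, with noise independent across users. The $l$th row of $\mathbf D^{(2)}$ is $Y_l=Z_{\sigma(l)}$. A *seed* is the pair of rows of an additional independent user, generated with the same $\theta$ and $S^n$ and disclosed as a pair.

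**Definition 5 (Matching Scheme).** A scheme observes both databases and any seeds, may randomize, and outputs a map $\hat\sigma:[m]\to[m]$. Its error probability is
$$P_e=\frac1m\sum_{l=1}^m\Pr(\hat\sigma(l)\ne\sigma(l)).$$

We do not require $\hat\sigma$ to be one-to-one. Discarding colliding assignments and completing the rest to a permutation at most doubles the number of errors. Hence $P_e\to0$ is equivalent to the success criterion of [6].

For an input law $P$ and a channel $W$ with output law $P_Y$, the *information density* is
$$\imath=\log\frac{W(Z|X)}{P_Y(Z)},\qquad X\sim P,\ Z\sim W(\cdot|X).$$
Let $\imath_0$ be the information density of $(P,W_S)$, and let $Q_S$ be the corresponding output law. Without recoding, define
$$I=\lim_{n\to\infty}\tfrac1n I(X_1;Z_1,S^n).$$
For i.i.d. entries, $I=I(X;Y^S,S)$.

The $j$th entry of a row, together with $S_j$ and its noisy copies, forms a stationary ergodic process, since it is a function of an ergodic process and an independent i.i.d. one. By the Shannon–McMillan–Breiman theorem [12, Thm. 16.8.1], the normalized negative log-probability of such a process converges to its entropy rate. Applying this to the input, the output (including $S^n$) and the pair gives, in probability,
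$$\frac{\imath_0}n\to I,\qquad -\frac1n\log P(X_1)\to H,\qquad\text{and}\quad I\le H.\tag{1}$$

A recoding that destroys the data protects the users without any key. To isolate the effect of secrecy, we consider recodings that lose no information rate for a party who holds the key.

**Definition 6 (Information-Preserving Recoding).** A keyed recoding is *information-preserving* if the information density of the channel $x\mapsto W_S(\cdot|\varphi_\theta(x))$ satisfies $\imath/n\to I$ in probability. The probability is over $\theta$, $S^n$ and the pair of rows.

Every family of bijections that preserve $P$ has this property.

**Definition 7 (Matching Capacity).** A rate $R$ is *$(k,\epsilon)$-achievable* if, for every information-preserving recoding of key rate at most $k$, some seedless scheme has $\limsup P_e\le\epsilon$ at growth rate $R$. The *matching capacity* $C(k,\epsilon)$ is the largest $c\ge0$ such that all rates in $(0,c)$ are $(k,\epsilon)$-achievable.

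## III. Main Result

**Theorem 1 (Matching Capacity Under Secret Recoding).** *For every $k\ge0$ and $0<\epsilon<1$,*
$$C(k,\epsilon)=\Big(I-\frac k\epsilon\Big)^+.\tag{2}$$
*More precisely, the following hold.*

*(a) Let $R<I-k/\epsilon$. For every information-preserving recoding of key rate at most $k$, some seedless scheme has $\limsup P_e\le\epsilon$. The scheme does not depend on $P$, $p_S$ or $p_{Y|X}$. If $k=0$, such a scheme can be chosen with $P_e\to0$ whenever $R<I$.*

*(b) Let $I-k/\epsilon<R<I$. There is an information-preserving recoding of key rate at most $k$ for which every scheme has $\liminf P_e>\epsilon$. This holds even if the scheme is given the distributions, $S^n$ and $B=o(m)$ seeds.*

*(c) Let $R>I$. Then $P_e\to1$ for every information-preserving recoding and every scheme. This holds even if the scheme is given the distributions, $S^n$, the key and any number of seeds.*

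**Remark 1 (Zero Key Rate).** With the identity recoding, Theorem 1 gives the capacity formulas of [6]–[8] for column repetitions, with no seeds and with a strong converse. The hidden information may also grow from $O(\log m)$ bits to $o(m\log m)$ bits at no cost. This covers a secret column order when the entries are i.i.d. It also covers the encryption of every row by a block cipher with a short key when the rows are uniform.

**Remark 2 (The Price of Protecting a User).** For $R<I$, the fraction of users that a key of rate $k$ can protect is exactly
$$\min\Big\{1,\frac{k}{I-R}\Big\}.$$
This is positive for every $k>0$, so the order $o(m\log m)$ in Remark 1 is sharp.

Achievability follows from a non-asymptotic bound that does not use the column structure. Call a pair $(P,W)$, consisting of any law on a finite set $\mathcal X$ and any channel from $\mathcal X$ to a finite set $\mathcal Y$, a *model*. It generates two databases as above, with $X_i\sim P$ and $Z_i\sim W(\cdot|X_i)$.

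**Theorem 2 (Matching Through an Unknown Channel).** *Let $\mathcal V$ be a set of $N$ channels from $\mathcal X$ to $\mathcal Y$, let $\gamma>0$, and let $m,L$ be positive integers. There is one seedless scheme such that, for every model $(P,W)$,*
$$P_e\le\Pr(\imath<\log m+\gamma)+\frac{\frac1m\log N+\Delta+5L\log(2L)}{\gamma}+\frac2{\sqrt L},\tag{3}$$
*where $\Delta=\min_{V\in\mathcal V}\mathbb E_{X\sim P}\,D\big(W(\cdot|X)\,\|\,V(\cdot|X)\big)$.*

**Remark 3 (Other Mechanisms).** Theorem 2 places no condition on the row law. It also applies to column-dependent noise, to repetitions drawn separately for each row, and to recodings that lose information.

The difficulty in (3) is the coefficient 1 in front of $\log N/(m\gamma)$. Suppose that two binary rows $x_1,x_2$ are masked by the same additive pad $\theta$. The pad $\theta+x_1+x_2$ explains the data equally well, with the two users exchanged. One coincidence thus accounts for two wrong pairs, and a union bound over keys loses a factor of two.

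Section III-A constructs a predictor of the rows of $\mathbf D^{(2)}$. Section III-B uses it to bound the Bayes error. Section III-C proves Theorem 2 and part (a) of Theorem 1, and Section III-D proves parts (b) and (c).

### A. Sequential Prediction of the Rows

Fix a model with $\Delta<\infty$. Replace each $V\in\mathcal V$ by $\frac12V+\frac1{2|\mathcal Y|}$. All these channels are now strictly positive, and the minimum defining $\Delta$ becomes at most $\Delta+1$.

Give the rows of $\mathbf D^{(1)}$ i.i.d. uniform *time labels* $T_1,\dots,T_m\in[L]$, independent of everything else. For any channel $V$ and any $t\in[L]$, let
$$q_V^t(y)=\frac1m\sum_{i:T_i=t}V(y|X_i).$$
Given a map $\tau:[m]\to[L]$, order the rows of $\mathbf D^{(2)}$ lexicographically by $(\tau(l),l)$, and denote this order by $\prec$. We use the mixture predictor of universal prediction [13]:
$$\hat q_l^{\,\tau}(y)=\sum_{V\in\mathcal V}w_l(V)\,q_V^{\tau(l)}(y),\qquad w_l(V)\propto\prod_{l'\prec l}q_V^{\tau(l')}(Y_{l'}).$$
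The weights sum to one, and are taken to be uniform if all the products vanish.

Note that $\sum_y\hat q_l^{\,\tau}(y)\le1$. Given $T$, the function $\hat q_l^{\,\tau}$ depends only on the rows $Y_{l'}$ with $l'\prec l$ and the rows $X_i$ with $T_i\le\tau(l)$. It does not use a pairing of the rows, but only the map $\tau$, for which there are just $L^m$ choices.

The first lemma says that, under the true time labels, the total prediction loss is essentially at most $\log N$.

**Lemma 1 (Total Prediction Loss).** *Let $\tau(l)=T_{\sigma(l)}$ and*
$$s(l)=\log\frac{q_W^{\tau(l)}(Y_l)}{\hat q_l^{\,\tau}(Y_l)}.$$
*Then $\mathbb E\sum_l s(l)^+\le\log N+m\big(\Delta+1+\log(2eL)\big)$.*

*Proof.* The product of the predictors telescopes:
$$\prod_l\hat q_l^{\,\tau}(Y_l)=\frac1N\sum_{V\in\mathcal V}\prod_lq_V^{\tau(l)}(Y_l).$$
Keeping only the channel $V$ closest to $W$, we obtain
$$\sum_ls(l)\le\log N+\sum_{i}\log\frac{q_W^{T_i}(Z_i)}{q_V^{T_i}(Z_i)}.$$
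Given $\mathbf D^{(1)}$ and $T$, the last sum has mean
$$m\sum_{t,y}q_W^t(y)\log\frac{q_W^t(y)}{q_V^t(y)}\le\sum_iD\big(W(\cdot|X_i)\|V(\cdot|X_i)\big),$$
by the log-sum inequality. Therefore
$$\mathbb E\sum_ls(l)\le\log N+m(\Delta+1).\tag{4}$$

It remains to bound the negative parts. Let $m_t$ be the number of indices $i$ with $T_i=t$. Given $(\mathbf D^{(1)},T,\tau)$, the permutation $\sigma$ is uniform over
$$\prod_tm_t!\ge \frac{m!}{L^m}\ge\Big(\frac m{eL}\Big)^m$$
possibilities. Each of them contributes one term to the expansion of $\prod_l\sum_{i:T_i=\tau(l)}W(y_l|X_i)$. Hence the conditional probability of $(Y_1,\dots,Y_m)=(y_1,\dots,y_m)$ is at most $(eL)^m\prod_lq_W^{\tau(l)}(y_l)$. The conditional mean of $\prod_l(1+2^{-s(l)})$ is therefore at most
$$(eL)^m\sum_{y_1,\dots,y_m}\prod_l\Big(q_W^{\tau(l)}(y_l)+\hat q_l^{\,\tau}(y_l)\Big)\le(2eL)^m,$$
where the variables are summed in decreasing $\prec$ order. Jensen's inequality gives $\mathbb E\sum_l(-s(l))^+\le m\log(2eL)$. Adding this to (4) proves the lemma. ∎

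The second lemma says that a row cannot be predicted before its source has appeared, even if $\tau$ is chosen after seeing the data.

**Lemma 2 (Rows Predicted Too Early).** *Let*
$$F=\max_{\tau:[m]\to[L]}\ \sum_{l:\,T_{\sigma(l)}>\tau(l)}\log\Big(1+\frac{\hat q_l^{\,\tau}(Y_l)}{P_Y(Y_l)}\Big).$$
*Then $\mathbb EF\le m\log(2L)$.*

*Proof.* Fix $\tau$ and condition on $(\sigma,T)$. Let $\mathcal F_l$ be generated by the rows $Y_{l'}$ with $l'\prec l$ and the rows $X_i$ with $T_i\le\tau(l)$. These $\sigma$-fields increase along $\prec$. The predictor $\hat q_l^{\,\tau}$ and all terms with index $l'\prec l$ are $\mathcal F_l$-measurable.

If $T_{\sigma(l)}>\tau(l)$, then $\mathcal F_l$ involves neither row of user $\sigma(l)$. So $Y_l$ is independent of $\mathcal F_l$ with law $P_Y$, and
$$\mathbb E\Big[1+\frac{\hat q_l^{\,\tau}(Y_l)}{P_Y(Y_l)}\,\Big|\,\mathcal F_l\Big]\le2.$$
The product of these factors thus has mean at most $2^m$. Summing over the $L^m$ maps $\tau$ gives $\mathbb E2^F\le(2L)^m$, and Jensen's inequality completes the proof. ∎

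### B. Comparing Posterior Samples

Suppose that a row has $\ell$ plausible sources. Lemma 2 suggests that it stays unpredictable until all of them have appeared. Its true source is not the last to appear with probability about $1-1/\ell$, which is also the error probability of guessing among them.

We make this precise using independent samples from the posterior, each of which is distributed like the truth (the Nishimori identity, see [14]). The idea of a random order comes from Radhakrishnan's proof of Brégman's theorem [15]. We first check that time labels distinguish the sources well enough.

**Lemma 3 (Label Collisions).** *Let $i_1,\dots,i_L$ be i.i.d. with law $p$ on $[m]$, independent of $T$. Let $A$ be the largest multiplicity of a value among $T_{i_1},\dots,T_{i_L}$. Then $\mathbb EA/L\le\max_ip(i)+2/\sqrt L$.*

*Proof.* Put $p^*=\max_ip(i)$, and
$$\pi(t)=\sum_{i:T_i=t}p(i),\qquad\chi=\sum_{i\ne j}p(i)p(j)\mathbb 1[T_i=T_j].$$
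Since $\pi(t)^2\le p^*\pi(t)+\chi$, we have $\pi(t)\le p^*+\sqrt\chi$ for all $t$. Moreover, $\mathbb E\chi\le1/L$.

Given $T$, the labels $T_{i_a}$ are i.i.d. with law $\pi$, so their empirical law $\hat\pi$ satisfies $\mathbb E\|\hat\pi-\pi\|_2^2\le1/L$. The claim follows from $A/L\le\max_t\pi(t)+\|\hat\pi-\pi\|_2$. ∎

**Lemma 4 (Bayes Error).** *Let the model be drawn from a prior supported on finitely many models with $\Delta<\infty$. Then the average error of the Bayes scheme is at most the average of the right side of (3).*

*Proof.* Let $p_l$ be the posterior law of $\sigma(l)$ given the two databases. The Bayes scheme chooses a most likely source for each row, and its error is
$$e^*=1-\frac1m\sum_l\mathbb E\max_ip_l(i).$$

Given the databases, draw $L$ independent samples $(P_a,W_a,\sigma_a)$, $a\in[L]$, from the posterior, independently of $T$. Jointly with the databases and $T$, each sample has the same law as the true triple. So Lemmas 1 and 2 apply to each sample, after averaging over the prior. Write $\tau_a(l)=T_{\sigma_a(l)}$, and let $P_{Y,a}$, $s_a(l)$ and $F_a$ be the quantities associated with sample $a$. Define
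$$f_{ab}(l)=\mathbb 1[\tau_b(l)>\tau_a(l)]\log\Big(1+\frac{\hat q_l^{\,\tau_a}(Y_l)}{P_{Y,b}(Y_l)}\Big).$$
Since $F_b$ is a maximum over all maps $\tau$,
$$\sum_lf_{ab}(l)\le F_b.\tag{5}$$

*Pairing the samples.* Fix a row $l$, and put
$$\lambda_a=\log\frac{W_a(Y_l|X_{\sigma_a(l)})}m.$$
Call sample $a$ *good* if $\lambda_a-\log P_{Y,a}(Y_l)\ge\gamma$. The number $G_l$ of good samples satisfies
$$\mathbb EG_l=L\Pr(\imath\ge\log m+\gamma).\tag{6}$$
Let $A_l$ be the largest multiplicity of a value among $\tau_1(l),\dots,\tau_L(l)$. List the good samples as $a_1,\dots,a_{G_l}$, in increasing lexicographic order of $(\tau_a(l),a)$.

For $1\le j\le G_l-A_l$, take $a=a_j$ and $b=a_{j+A_l}$. Then $\tau_b(l)>\tau_a(l)$, because otherwise $A_l+1$ samples would share a label. Also $q_{W_a}^{\tau_a(l)}(Y_l)\ge2^{\lambda_a}$, and $b$ is good. Therefore
$$\begin{aligned}s_a(l)&\ge\lambda_a-\log\hat q_l^{\,\tau_a}(Y_l)\\
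&=(\lambda_a-\lambda_b)+\big(\lambda_b-\log P_{Y,b}(Y_l)\big)-\log\frac{\hat q_l^{\,\tau_a}(Y_l)}{P_{Y,b}(Y_l)}\\
&\ge(\lambda_a-\lambda_b)+\gamma-f_{ab}(l).\end{aligned}$$
Summing over $j$ gives
$$\sum_{a=1}^Ls_a(l)^+\ge\Lambda_l+\gamma(G_l-A_l)-\sum_{a,b}f_{ab}(l),\tag{7}$$
where $\Lambda_l=\sum_{j=1}^{G_l-A_l}(\lambda_{a_j}-\lambda_{a_{j+A_l}})$. If $G_l\le A_l$, then $\Lambda_l=0$ and (7) is trivial.

*Reversing time.* Replace every $T_i$ by $L+1-T_i$, and renumber sample $a$ as $L+1-a$. This preserves the joint law and leaves $G_l$ and $A_l$ unchanged. It reverses the list of good samples, and so changes $\Lambda_l$ into $-\Lambda_l$. As $\Lambda_l$ takes finitely many values, all finite, we get $\mathbb E\Lambda_l=0$.

*Summing over the rows.* Take expectations in (7) and sum over $l$. By Lemma 1, Lemma 2 and (5),
$$\gamma\sum_l\mathbb E(G_l-A_l)\le L\log N+Lm\big(\mathbb E\Delta+1+\log(2eL)\big)+L^2m\log(2L).$$
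Since $1+\log(2eL)+L\log(2L)\le5L\log(2L)$, this gives
$$\frac1{mL}\sum_l\mathbb E(G_l-A_l)\le\frac{\frac1m\log N+\mathbb E\Delta+5L\log(2L)}\gamma.\tag{8}$$
Finally, Lemma 3, applied conditionally on the databases, yields
$$e^*\le1-\frac1{mL}\sum_l\mathbb EA_l+\frac2{\sqrt L}.$$
Writing $A_l=G_l-(G_l-A_l)$ and using (6) and (8) proves the lemma. ∎

### C. Matching Scheme and Achievability

We remove the prior by Wald's minimax argument [16].

*Proof of Theorem 2.* Models with $\Delta=\infty$ satisfy (3) trivially. There are finitely many deterministic schemes. To each remaining model, associate the vector, indexed by these schemes, of the differences between $P_e$ and the right side of (3).

By Lemma 4, every convex combination of these vectors has a nonpositive coordinate. Their convex hull is thus disjoint from the open positive orthant. The separating hyperplane theorem gives a probability vector whose inner product with each of them is nonpositive. Drawing a deterministic scheme according to this vector achieves (3) for all models at once. ∎

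*Proof of Theorem 1(a).* For a channel $p$ on $\mathfrak X$, define its rounding
$$v(y|x)=\frac{\lceil np(y|x)\rceil}{\sum_{y'}\lceil np(y'|x)\rceil}\ge\frac{p(y|x)}{1+|\mathfrak X|/n}.$$
There are at most $(n+1)^{|\mathfrak X|^2}$ roundings. Let $\mathcal V$ consist of all channels obtained by applying some $\varphi_\theta$, then some repetition pattern, and then some rounded noise channel. Then $\log N\le\kappa_n+O(n)$. For every $\theta$, $S^n$ and $p_{Y|X}$,
$$\Delta\le s_{\max}n\log(1+|\mathfrak X|/n)=O(1).$$

Apply Theorem 2 with
$$L=\lceil\sqrt n\rceil,\qquad\gamma=\frac{\kappa_n/m+n^{3/4}}\epsilon.$$
The resulting scheme depends only on the family $(\varphi_\theta)$ and on $m,n,\mathfrak X,s_{\max},\epsilon$. For large $n$, the middle term of (3) is at most $\epsilon$. Averaging over $\theta$ and $S^n$ gives
$$P_e\le\Pr(\imath<\log m+\gamma)+\epsilon+o(1).$$
We have $\limsup(\log m+\gamma)/n\le R+k/\epsilon<I$, so the first term vanishes by Definition 6.

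If $k=0$, replace $\epsilon$ by $\epsilon_n=\big((\kappa_n/m+n^{3/4})/n\big)^{1/2}$, which tends to zero. Then $\gamma=n\epsilon_n=o(n)$, and $P_e\to0$ for all $R<I$. ∎

### D. Converse

We begin with a change of measure in the spirit of [17], applied to many rows at once. User $i$ is *identified* if $\hat\sigma(\sigma^{-1}(i))=i$.

**Lemma 5 (Weakly Correlated Rows).** *Fix $\mathbf D^{(1)}$ and a set $\mathcal U\subseteq[m]$. Suppose that the outputs $Z_i\sim W_i$, $i\in\mathcal U$, are independent of each other and of the collection consisting of the other outputs and the scheme's side information. Suppose also that $\sigma$ is uniform and independent of all of these. For a law $Q$ on $\mathcal Y$ and $\alpha>0$, let $J$ count the identified users $i\in\mathcal U$ with $W_i(Z_i)\le\alpha Q(Z_i)$. Then $\mathbb EJ\le6\sqrt{m\alpha}+1$.*

*Proof.* Fix $\mathcal A\subseteq\mathcal U$ of size $j$. The probability that $J$ counts all users of $\mathcal A$ is at most $\alpha^j$ times the probability that they are all identified when their outputs are instead drawn i.i.d. from $Q$.

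Under that law, the $j!$ assignments of these users to the positions $\sigma^{-1}(\mathcal A)$ are equally likely, given those positions and all that the scheme observes. So the latter probability is at most $1/j!$. A union bound over $\mathcal A$ gives
$$\Pr(J\ge j)\le\binom mj\frac{\alpha^j}{j!}\le\Big(\frac{e^2m\alpha}{j^2}\Big)^j.$$
This is at most $4^{-j}$ once $j\ge2e\sqrt{m\alpha}$. Summing over $j\ge1$ proves the claim. ∎

*Proof of Theorem 1(c).* Condition on $\theta$, $S^n$ and $\mathbf D^{(1)}$. Apply Lemma 5 with $\mathcal U=[m]$, $Q=P_Y$ and $\alpha=2^{n(I+R)/2}$. Since $\alpha=o(m)$,
$$1-P_e\le\Pr\big(\imath>n(I+R)/2\big)+o(1)\to0.\qquad∎$$

For part (b), we give a fraction $\beta$ of the users independent secret pads of slightly more than $n(I-R)$ bits each. The pads must be computed from the contents of the rows, with almost no key wasted. We use the linear hashing of retrieval data structures [18] for this purpose, and let each pad select a word from a random codebook, as in channel resolvability [19].

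*Proof of Theorem 1(b).* Since $\epsilon(I-R)<k$, we can choose $\beta\in(\epsilon,1)$ and $\rho>I-R$ with $\beta\rho<k$. Put
$$r=\lceil n\rho\rceil,\qquad d=\lfloor kmn/r\rfloor,$$
so that $d/m\to k/\rho>\beta$.

**1) Construction.** Draw three public tables with independent entries. For $x\in\mathfrak X^n$ and $u\in\mathbb F_2^r$, let
$$c(x,u)\sim P,\qquad b(x)\sim\mathrm{Bernoulli}(\beta),\qquad h(x)\sim\mathrm{Unif}(\mathbb F_2^d).$$
The key is a uniform matrix $\theta\in\mathbb F_2^{r\times d}$, which has $rd\le kmn$ bits. Define
$$\varphi_\theta(x)=c\big(x,\,b(x)\,\theta h(x)\big).$$
We call $b(x)\theta h(x)$ the *pad* of $x$. In Steps 2–4, probabilities include the choice of the tables.

**2) Information is preserved.** Given $(\theta,b,h)$, the words $\varphi_\theta(x)$ are i.i.d. with law $P$. Let $X\sim P$, $X'=\varphi_\theta(X)$ and $Z\sim W_S(\cdot|X')$. Then $\imath'=\log\big(W_S(Z|X')/Q_S(Z)\big)$ has the law of $\imath_0$. The information density of the recoded channel is
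$$\imath=\log\frac{W_S(Z|X')}{P_Y(Z)},\qquad P_Y(z)=\sum_xP(x)W_S(z|\varphi_\theta(x)).$$

Given the tables, the key and the pattern, $Z$ has law $P_Y$. Hence $P_Y(Z)\ge2^{-\sqrt n}Q_S(Z)$, that is, $\imath\le\imath'+\sqrt n$, except with probability $2^{-\sqrt n}$.

On the other hand, given $(X,X',Z,S^n)$, the terms $x\ne X$ in $P_Y(Z)$ have total mean at most $Q_S(Z)$. By Markov's inequality, except with probability $2^{-\sqrt n}$,
$$2^{-\imath}\le P(X)+2^{\sqrt n-\imath'}.$$
These two bounds and (1) give $\imath/n\to I$ in probability.

**3) The pads are independent.** Consider the $m+B$ input rows of the database and the seeds. Let $\mathcal U$ be the set of $i\in[m]$ such that $b(X_i)=1$ and $X_i$ occurs only once among these rows. A given row is repeated with probability at most $\mathbb E\min\{1,(m+B)P(X_1)\}$, which vanishes by (1), since $R<I\le H$. Thus $\mathbb E|\mathcal U|=\beta m+o(m)$.

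Let $E$ be the event that the vectors $h(x)$ are linearly independent, where $x$ ranges over the distinct input rows with $b(x)=1$. With probability tending to one, there are at most $\beta m+o(m)$ such rows. Any $j$ independent uniform vectors in $\mathbb F_2^d$ are linearly dependent with probability at most $2^{j-d}$. Hence $\Pr(E)\to1$.

Condition on the tables, $S^n$ and all input rows, and suppose that $E$ holds. The pads of these distinct rows are then i.i.d. uniform. So the outputs of the users in $\mathcal U$ satisfy the independence hypothesis of Lemma 5, with the seeds as side information and
$$W_i(z)=2^{-r}\sum_{u}W_S(z|c(X_i,u)).\tag{9}$$

**4) The padded users are not identified.** Remove the conditioning, and define $W_i$ by (9) for every $i$. The actual pad of $X_i$ is independent of the table $c$. At $z=Z_i$, the term of (9) that belongs to this pad equals $2^{\imath'-r}Q_S(Z_i)$, where $\imath'$ has the law of $\imath_0$. Given $X_i$, its pad, the selected word, $Z_i$ and $S^n$, the other terms have total mean at most $Q_S(Z_i)$.

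Choose $\eta\in(0,R)$ with $I-\rho<R-\eta$. By Markov's inequality and (1), with probability tending to one,
$$\frac{W_i(Z_i)}{Q_S(Z_i)}\le2^{\imath'-r}+2^{\sqrt n}\le2^{n(R-\eta)}.$$
Apply Lemma 5 on $E$, with $Q=Q_S$ and $\alpha=2^{n(R-\eta)}=o(m)$. It follows that the expected number of identified users in $\mathcal U$ is $o(m)$, uniformly over schemes, including those that depend on the tables. The optimal error, averaged over the tables, is therefore at least $\beta-o(1)$.

**5) Fixing the tables.** By Step 2 and Markov's inequality, there is a sequence $\delta_n\to0$ such that the tables satisfy
$$\Pr\big(|\imath/n-I|>\delta_n\,\big|\,c,b,h\big)\le\delta_n$$
with probability tending to one. The optimal error lies in $[0,1]$, so by Step 4 some choice of tables with this property has optimal error at least $\beta-o(1)$. These choices define an information-preserving recoding with $\liminf P_e\ge\beta>\epsilon$ for every scheme. ∎

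Part (a) gives $C(k,\epsilon)\ge(I-k/\epsilon)^+$. The reverse inequality follows from part (b) when $k>0$ and $I>0$, and from part (c) otherwise. This proves (2).

## IV. Conclusion

We have determined the worst-case matching capacity under noisy column repetitions when the rows are also recoded with a secret key. Each protected user costs $n(I-R)$ key bits, and a recoding based on linear hashing attains this cost. Keys of length $o(m\log m)$ leave the capacity unchanged, even for an attacker who has no seeds and does not know the distributions.

The results are information-theoretic. The matching scheme is the solution of a large zero-sum game, and we make no claim that it is efficient. Two questions remain open: whether (2) holds at positive key rate when the estimate must be a permutation, and how the trade-off changes when the number of seeds is proportional to $m$.
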